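# Upgrading Nodes for Bottleneck Spanning Trees within $(1+o(1))\ln\Delta$ in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of upgrading a cheapest set of nodes so that a network has a spanning tree in which no edge has delay above a given bound. Let the network have $n$ nodes, $m$ edges and maximum degree $\Delta\ge 2$. For unit costs, Krumke, Marathe, Noltemeier, Ravi and Ravi gave a linear time algorithm with ratio $5+4\ln\Delta$. We obtain ratio $4+\ln\Delta$ for unit costs in linear time, and ratio $5+\ln\Delta+\ln(3+\ln\Delta)$ for arbitrary nonnegative costs in time $O(m\,\alpha(m,n))$, where $\alpha$ is the inverse Ackermann function. For arbitrary costs and any fixed $\varepsilon>0$, we also obtain ratio $2+\ln(\Delta-1)+\varepsilon$ in near-linear time. The same ratio is achieved in polynomial time when the total delay of the tree is bounded as well. All algorithms are deterministic and violate no delay bound. The coefficient $1$ of $\ln\Delta$ is optimal unless $\mathsf P=\mathsf{NP}$.

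**Keywords:** Approximation Algorithms, Network Upgrading, Spanning Trees

## 1. Introduction and Motivation

The delay on a communication link depends on the equipment at its two ends. An operator who has promised low delays must therefore decide which sites receive faster equipment. Some links become acceptable when either end is upgraded, while others need an upgrade at both ends. The first kind of link makes the decision resemble set cover. The second kind means that two upgrades can be valuable together although each is useless alone, so the usual analysis of the greedy method does not apply.

Krumke, Marathe, Noltemeier, Ravi and Ravi [9, Theorem 5] showed that, if all upgrades cost the same, one can find in linear time a set of at most $5+4\ln\Delta$ times the optimal size that yields a spanning tree of acceptable links. This paper improves their theorem in three respects. We lower the coefficient of $\ln\Delta$ from $4$ to its optimal value $1$ without increasing the running time. We allow arbitrary costs, at the expense of an inverse Ackermann factor in the time and a lower order term in the ratio. Finally, with a slower polynomial time algorithm, we also enforce a bound on the total delay of the tree.

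Sections 2 and 3 describe the model and the problems, and Section 4 lists the results. Section 5 proves a general rounding theorem, which is needed only in Section 8. Earlier work is discussed in Section 6. Section 7 contains the linear and almost linear time algorithms. Section 8 lowers the additive term and treats the total delay. Section 9 gives the lower bound.

## 2. Preliminaries and Upgrading Model

### 2.1. Node Based Upgrading Model

We use the model of [9]. Let $G=(V,E)$ be a simple connected graph with $n$ nodes, $m$ edges and maximum degree $\Delta\ge2$. Each node has a rational cost $c(v)\ge0$, and each edge has rational delays $d_0(e)\ge d_1(e)\ge d_2(e)\ge0$. Upgrading $S\subseteq V$ costs $c(S)=\sum_{v\in S}c(v)$ and gives edge $e$ the delay $d_{|e\cap S|}(e)$.

Given a bound $D$, an edge is *uncritical* if $d_0(e)\le D$. It is *$i$-critical*, for $i\in\{1,2\}$, if $d_i(e)\le D<d_{i-1}(e)$. Edges with $d_2(e)>D$ are ignored. The following observation controls the edges that need two upgrades.

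**Lemma 1.** *If $F$ is a forest whose nodes lie in $S$, then $\sum_{\{u,v\}\in F}\min\{c(u),c(v)\}\le c(S)$.*

**Proof:** Root each component of $F$ and charge every edge to its child endpoint. □

### 2.2. Set Functions

A function $f$ on the subsets of a finite set $U$ is *supermodular* if, for each $v$, the difference $f(X)-f(X+v)$ is nonincreasing in $X\subseteq U-v$. If $f$ is supermodular and nonincreasing, then for all $X,S\subseteq U$,

$$\sum_{v\in S}\bigl(f(X)-f(X+v)\bigr)\ \ge\ f(X)-f(X\cup S)\ \ge\ f(X)-f(S).\tag{1}$$

For $y\in[0,1]^U$, we write $f(y)$ for the expectation of $f(X)$ when $X$ contains each $v$ independently with probability $y_v$. This *multilinear extension* is affine in each coordinate. Its mixed second derivatives are nonnegative if $f$ is supermodular. A coordinate is *fractional* if it lies in $(0,1)$.

## 3. Problem Formulations and Notion of Approximation

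**Definition 1.** [Bottleneck Problem] In (Node-Upgrade, Bottleneck, Spanning Tree) we are given $G$, the costs, the delays and a bound $D$. A set $S$ is *feasible* if, after $S$ is upgraded, some spanning tree has all edge delays at most $D$. The goal is a feasible set of minimum cost.

**Definition 2.** [Total Delay Problem] In (Node-Upgrade, Bottleneck, Total Weight, Spanning Tree) we are also given a bound $L$, and the delays of the same tree must in addition sum to at most $L$. Either bound may be infinite.

**Definition 3.** An algorithm has *ratio* $\rho$ if it returns a feasible set of cost at most $\rho\cdot\mathrm{OPT}$, where OPT is the optimal cost. In the notation of [9], this is a performance of $(\rho,1)$ or $(\rho,1,1)$.

Feasibility of a given set is tested by a graph search in the first problem, and by a minimum spanning tree computation in the second. After testing $V$ and the set of nodes of cost zero, we may assume that the instance is feasible and that $\mathrm{OPT}>0$. Running times refer to a RAM on which arithmetic operations, including rounding down, take unit time.

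## 4. Summary of Results

*Table 1.* Ratios and running times. Here $0<\varepsilon\le1$.

| Problem | Costs | Ratio | Time | Source |
|---|---|---|---|---|
| Bottleneck | unit | $5+4\ln\Delta$ | $O(n+m)$ | [9] |
| Bottleneck | arbitrary | $2\ln n$ | polynomial | [10] |
| Bottleneck | arbitrary | $(1.35+\varepsilon)\ln n$ | polynomial for fixed $\varepsilon$ | via [6] |
| Bottleneck | arbitrary | $5+\ln\Delta+\ln(3+\ln\Delta)$ | $O(m\,\alpha(m,n))$ | Theorem 2 |
| Bottleneck | unit | $4+\ln\Delta$ | $O(n+m)$ | Theorem 3 |
| Bottleneck | arbitrary | $2+\ln(\Delta-1)+\varepsilon$ | $O(\varepsilon^{-1}m\log n\log^2\Delta)$ | Theorem 4 |
| Total delay | arbitrary | $2+\ln(\Delta-1)+\varepsilon$ | polynomial for fixed $\varepsilon$ | Theorem 5 |

Three points complement the table.

1. Each of the four new ratios is below $5+4\ln\Delta$ for every $\Delta\ge2$.
2. Theorem 5 places no restriction on the magnitudes of the costs or the delays.
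3. Unless $\mathsf P=\mathsf{NP}$, no polynomial time algorithm has a ratio below $\ln\Delta-O(\ln\ln\Delta)$, even for the bottleneck problem with unit costs (Theorem 6). All four ratios are thus within an additive $O(\ln\ln\Delta)$ of the best possible.

The edge based problems of [9] are not considered here.

## 5. A General Rounding Theorem

Moving a bound into the objective with a multiplier $\mu$ produces one set function for each $\mu\ge0$. To respect the bound, we have to control all of these functions at once. We show that, when they are supermodular, two fractional coordinates suffice for this.

**Definition 4.** Set functions $(f_\mu)_{\mu\ge0}$ on $U$ form a *Lagrangian family* if each $f_\mu$ is supermodular and if, for each $X$, the function $\mu\mapsto f_\mu(X)$ is bounded above and is a minimum of finitely many affine functions. The *envelope* of the family is $f(y)=\max_{\mu\ge0}f_\mu(y)$.

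There is an $M$ beyond which all the functions $\mu\mapsto f_\mu(X)$ are nonincreasing. The maximum may therefore be taken over $[0,M]$, and the envelope is continuous.

**Lemma 2.** *Let $h_1,\dots,h_r$ be concave functions on $[0,\infty)$ with finitely many linear pieces. Let $w_1,\dots,w_r>0$, and let $\mu^*$ maximize $\sum_iw_ih_i$. Then there are slopes $s_i$ such that $\sum_iw_is_i=0$ and*
$$h_i(\mu)\le h_i(\mu^*)+s_i(\mu-\mu^*)\qquad\text{for all }i\text{ and all }\mu\ge0.$$

**Proof:** The weighted sum of the right derivatives at $\mu^*$ is at most $0$. If $\mu^*=0$, every slope that is at least the right derivative is valid, so we can raise one slope until the sum vanishes. If $\mu^*>0$, the weighted sum of the left derivatives is at least $0$, and we interpolate between left and right derivatives. □

**Theorem 1.** *On every face of $[0,1]^U$, the envelope of a Lagrangian family attains its minimum at a point with at most two fractional coordinates.*

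**Proof:** Take a minimizer with the fewest fractional coordinates, and suppose that coordinates $1,2,3$ are fractional. Freeze the others. We regard each $f_\mu$ as a function on $[0,1]^3$ and the minimizer as an interior point $z=(z_1,z_2,z_3)$.

We first find a maximizing multiplier at which the gradient vanishes. Let $I$ be the closed interval of maximizers of $f_\mu(z)$ in $[0,M]$. As a function of $\mu$, $f_\mu(z)$ is a combination with positive weights of the eight concave functions at the corners of the cube. It is constant on $I$, so each corner function is affine on $I$. Hence the gradients $\nabla f_\mu(z)$, $\mu\in I$, form a closed segment.

Suppose that this segment misses the origin. Then there are a vector $w$ and a number $a>0$ such that $w\cdot\nabla f_\mu(z)\le-a$ on a relatively open neighborhood of $I$ in $[0,M]$. On this neighborhood, $f_\mu(z+tw)\le f(z)-at+O(t^2)$ uniformly in $\mu$. On its compact complement, $f_\mu(z)\le f(z)-a'$ for some $a'>0$, and moving to $z+tw$ changes the value by $O(t)$. Thus $f(z+tw)<f(z)$ for small $t>0$, a contradiction. So $\nabla f_{\mu^*}(z)=0$ for some $\mu^*\in I$.

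Apply Lemma 2 at $\mu^*$ to the eight corner functions, and let $s(x)$ be the multilinear interpolation of the eight slopes. Then $s(z)=0$, and

$$f_\mu(x)\le f_{\mu^*}(x)+s(x)(\mu-\mu^*)\qquad\text{for all }x\in[0,1]^3,\ \mu\ge0.\tag{2}$$

Consider the polygonal path through the points

$$(1,z_2,z_3),\ (1,0,z_3),\ (z_1,0,z_3),\ (z_1,0,1),\ (z_1,z_2,1),\ (0,z_2,1),\ (0,z_2,z_3).$$

It lies on the boundary of the cube. Each point $x$ on it agrees with $z$ outside two coordinates $i,j$, and $(x_i-z_i)(x_j-z_j)\le0$. Since the gradient vanishes,

$$f_{\mu^*}(x)=f_{\mu^*}(z)+(x_i-z_i)(x_j-z_j)\,\partial_i\partial_jf_{\mu^*}(z)\le f(z).$$

At the two ends of the path we have $z_1s(1,z_2,z_3)+(1-z_1)s(0,z_2,z_3)=s(z)=0$. By continuity, $s(x)=0$ at some point $x$ of the path. For this point, (2) gives $f(x)\le f_{\mu^*}(x)\le f(z)$. Hence $x$ is a minimizer with fewer fractional coordinates, a contradiction. □

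## 6. Comparison with Related Work

Node upgrading problems go back to Paik and Sahni [13]. The closest result to ours is that of [9], which solves a set cover instance and then joins the remaining components in two further stages. For arbitrary costs, Krumke et al. [10] obtained ratio $2\ln n$ by a greedy method in the style of Klein and Ravi [8]. The bottleneck problem is also a node weighted Steiner tree problem, with one terminal for each component of the uncritical edges. The algorithm of Guha and Khuller [6] therefore gives ratio $(1.35+\varepsilon)\ln n$. If there are no 2-critical edges, Wolsey's theorem on submodular cover [18] gives ratio $1+\ln\Delta$ in polynomial time. We know of no published bound with leading coefficient $1$ when 2-critical edges are present.

Section 7 buys stars in order of cost per merged component, as do the greedy algorithms of [7, 8, 10]. Replacing exact greedy choices by thresholds is a known device; see [2]. A fixed geometric sequence of thresholds, however, loses a constant factor in front of $\ln\Delta$. We give each node its own quadratic sequence, for which the work is linear and the loss is an additive constant.

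Theorem 4 applies Zelikovsky's relative greedy method [20]. Its analysis follows the form given by Nutov and Shalom [12], who obtained ratio $1+\ln(\Delta+1)$ for activation edge cover. What is specific to our problem is the choice of prices in Section 8.1.

For a bound on the total delay, Krumke et al. [11] gave ratio $O(\log n)$ without violating the bound, provided the delays are integers in a polynomially bounded range. The difficulty of meeting such a bound exactly also arises in non-metric $k$-median. There Young [19] matches the optimal assignment cost for $n$ customers with at most $(1+2\ln(n/k))k$ centers. Our proof of Theorem 5 builds on the continuous greedy method [3], on pipage rounding [1], and on the tree exchange argument of Ravi and Goemans [14]. Pipage rounding preserves one function, and Theorem 1 takes its place for a whole family. The use of three coordinates was suggested by the fact that a symmetric nonnegative $3\times3$ matrix with zero diagonal has two nonpositive eigenvalues; see [5].

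## 7. Approximation Algorithm for Bottleneck Node Upgrading

### 7.1. Algorithm Outline

Assume for now that all costs are positive. Section 7.3 removes this assumption.

Let $E_v$ consist of all 1-critical edges at $v$, together with the 2-critical edges whose more expensive endpoint is $v$. Ties are broken by a fixed order. The *surcharge* $p(e)$ is $0$ for a 1-critical edge, and is the cost of the cheaper endpoint for a 2-critical edge. Thus $p(e)\le c(v)$ for $e\in E_v$. The delays of all edges in a set $W\subseteq E_v$ can be brought to at most $D$ at cost $c(v)+p(W)$.

The algorithm maintains a partition of $V$ into *classes*, and raises the price $\lambda$ that it will pay for reducing the number of classes by one. Node $v$ is examined only at its *checkpoints*

$$\lambda_j(v)=2c(v)\,(j/J_v)^2,\qquad j=1,\dots,J_v,\qquad\text{where } J_v=\bigl\lceil16\sqrt{2\deg v}\,\bigr\rceil .$$

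> **Algorithm Rising-Price**
>
> 1. $S\leftarrow\emptyset$. Let the classes be the components of the graph of uncritical edges. Give every node $v$ an empty list $W_v$.
> 2. **for** all pairs $(\lambda,v)$ with $\lambda$ a checkpoint of $v$, in nondecreasing order of $\lambda$:
>    - (a) Append to $W_v$, in nondecreasing order of surcharge, the edges $e\in E_v$ with $p(e)\le\lambda/2$ that were not appended to it before.
>    - (b) Scan $W_v$. Delete each edge that leads to the class of $v$, or to the same class as an earlier edge of the list.
>    - (c) **if** $c(v)+p(W_v)\le\lambda|W_v|$, **then** make a *purchase*: add to $S$ the node $v$ and the other endpoints of the 2-critical edges in $W_v$, merge the $|W_v|+1$ classes involved, and empty $W_v$.
> 3. **return** $S$.

*Figure 1.* The algorithm for the bottleneck problem.

### 7.2. Performance Guarantee

Call $F\subseteq E_v$ *independent* if its edges lead to distinct classes, none of which contains $v$. Classes only grow, so a set that is independent at some time was independent at all earlier times.

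**Lemma 3.** *After the pair $(\lambda,v)$ has been processed, every independent set $F\subseteq E_v$ with all surcharges at most $\lambda/2$ satisfies $\sum_{e\in F}(\lambda-p(e))\le c(v)$. After the last checkpoint of $v$, every edge of $E_v$ lies inside a class.*

**Proof:** The following invariant is preserved by all steps and by any merging of classes. If an edge $e$ has been appended to $W_v$ and does not lie inside a class, then $W_v$ contains an edge that leads to the same class and has surcharge at most $p(e)$.

If a purchase is made at $(\lambda,v)$, it follows that $F$ is empty. Otherwise the edges of $F$ have distinct representatives in $W_v$, and
$$\sum_{e\in F}(\lambda-p(e))\le\sum_{e\in W_v}(\lambda-p(e))<c(v).$$

At the last checkpoint, $\lambda=2c(v)$. All of $E_v$ has then been appended, and $\lambda-p(e)\ge c(v)$ for each of its edges. So any nonempty list is purchased. □

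Each class is connected by edges of delay at most $D$, and by Lemma 3 only one class remains at the end. The output is therefore feasible. Let $C$ be the sum of $\lambda|W_v|$ over all purchases. Step 2(c) gives $c(S)\le C$.

Fix an optimal set $S^*$. Let $T^*$ be a set of critical edges that have delay at most $D$ under $S^*$ and form a spanning tree on the initial classes. Assign each $e\in T^*$ to a node $v\in S^*$ with $e\in E_v$, and let $T^*_v$ be the set of edges assigned to $v$. By Lemma 1, $p(T^*)\le\mathrm{OPT}$.

View a purchase as a sequence of mergers of two classes. In the analysis, each merger deletes from $T^*$ one edge of the cycle it creates, so that the surviving edges always form a spanning tree on the classes. Let $\tau_e$ be the price at which $e$ is deleted. Then

$$C=\sum_{e\in T^*}\tau_e .\tag{3}$$

The set $F_v(\lambda)=\{e\in T^*_v:\tau_e>\lambda\}$ is independent once all pairs of price at most $\lambda$ have been processed. In particular, it is empty for $\lambda\ge2c(v)$.

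Next we measure the effect of examining $v$ only at its checkpoints. For $\lambda_{16}(v)\le\lambda<2c(v)$, let $\lambda'$ be the largest checkpoint of $v$ that is at most $\lambda$, and put $\delta_v(\lambda)=1/\lambda'-1/\lambda$. Note that $\lambda\le(17/16)^2\lambda'$. For $0<\lambda<\lambda_{16}(v)$, put $\delta_v(\lambda)=0$. Define

$$b_v(\lambda)=\min\{\deg v,\ c(v)/\lambda\}+c(v)\,\delta_v(\lambda).$$

Since $\lambda_{16}(v)\le c(v)/\deg v$, we have $b_v(\lambda)=\deg v$ below $\lambda_{16}(v)$. From $\lambda_{16}(v)$ on, we have $b_v(\lambda)\ge\min\{\deg v,\,c(v)/\lambda'\}$.

**Lemma 4.** *For every node $v$,*
$$\int_0^{2c(v)}\delta_v(\lambda)\,d\lambda\le\frac2{15}\qquad\text{and}\qquad\int_0^{2c(v)}b_v(\lambda)\,d\lambda\le(\ln\Delta+1.83)\,c(v).$$

**Proof:** For $j\ge16$, the integral of $\delta_v$ between checkpoints $j$ and $j+1$ is
$$(1+1/j)^2-1-2\ln(1+1/j)\le2/j^2,$$
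because $\ln(1+x)\ge x-x^2/2$. These terms sum to at most $2/15$. The second integral is therefore at most $c(v)\bigl(1+\ln(2\deg v)+2/15\bigr)$. □

**Lemma 5.** *For positive costs, Algorithm Rising-Price has ratio $\rho_0=\ln\Delta+\ln(3+\ln\Delta)+4.23$. Moreover, $\rho_0\le3n$.*

**Proof:** Let $\varphi(x)=x$ for $x\le1/2$ and $\varphi(x)=1$ otherwise. Fix $v\in S^*$. For $\lambda<\lambda_{16}(v)$ we have $|F_v(\lambda)|\le\deg v=b_v(\lambda)$. For $\lambda_{16}(v)\le\lambda<2c(v)$, apply Lemma 3 at $\lambda'$ to the edges of $F_v(\lambda)$ with surcharge at most $\lambda'/2$, and divide by $\lambda'$. Together with $|F_v(\lambda)|\le\deg v$, this gives

$$|F_v(\lambda)|\le b_v(\lambda)+\sum_{e\in F_v(\lambda)}\varphi\bigl(p(e)/\lambda'\bigr).\tag{4}$$

We integrate these bounds over $\lambda$. The left side gives $\sum_{e\in T_v^*}\tau_e$. Consider the term on the right that belongs to an edge $e$ with $p=p(e)>0$. It is present only for $\lambda<\tau_e$.

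- If $\lambda'<2p$, the term equals $1$. This happens only for $\lambda<2(17/16)^2p<2.26\,p$.
- If $\lambda'\ge2p$, the term equals $p/\lambda+p\,\delta_v(\lambda)$, and $\lambda\ge2p$.

By Lemma 4, the integral of the term is at most $p\,\bigl(2.4+\max\{0,\ln(\tau_e/(2p))\}\bigr)$.

Put $s=3+\ln\Delta$. For all $x>0$ we have $\max\{0,\ln x\}\le x/s+\ln s-1$. So the integral is at most $(1.4+\ln s)\,p+\tau_e/(2s)$. Summing over $v\in S^*$ and using (3), Lemma 4 and $p(T^*)\le\mathrm{OPT}$, we obtain

$$C\le R\cdot\mathrm{OPT}+\frac{C}{2s},\qquad\text{where }R=\ln\Delta+\ln s+3.23 .$$

Since $s\ge3$, we have $R=s+\ln s+0.23\le2s-1$. Hence
$$C\le\Bigl(R+\frac R{2s-1}\Bigr)\mathrm{OPT}\le(R+1)\,\mathrm{OPT}=\rho_0\,\mathrm{OPT}.$$
Finally, $\rho_0\le2s\le6+2(n-2)\le3n$. □

### 7.3. Running Time

**Lemma 6.** *Step 2 processes $O(m)$ pairs and scans $O(m)$ list entries in total.*

**Proof:** There are $\sum_vJ_v=O(m)$ pairs. If no purchase is made at $\lambda=\lambda_j(v)$, then
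$$|W_v|\,\lambda/2\le\lambda|W_v|-p(W_v)<c(v).$$
So at most $2c(v)/\lambda=(J_v/j)^2$ entries are carried over to the next checkpoint. Every edge is appended to $W_v$ at most once. The number of entries scanned at $v$ is thus at most $\deg v+\sum_{j\ge1}(J_v/j)^2=O(\deg v)$. □

Suppose that the costs are positive integers bounded by a polynomial in $n$. Then the checkpoints are fractions with polynomially bounded numerators and denominators. Multiplying them by the square of the largest denominator and rounding down preserves their order. Radix sort therefore orders the checkpoints and the surcharges in time $O(n+m)$. With the union-find structure of [16], the algorithm takes time $O(m\,\alpha(m,n))$.

It remains to reduce general costs to this case. Weight each edge by the least cost of making its delay at most $D$. Let $b$ be the smallest possible maximum weight in a spanning tree, which can be found in linear time [4]. Then $b\le\mathrm{OPT}\le(n-1)b$, and in particular $b>0$. Put $\omega=b/(4n^2)$ and run the algorithm with the costs

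$$\tilde c(v)=1+\bigl\lfloor\min\{c(v),4n^2b\}/\omega\bigr\rfloor\ \in\ \{1,\dots,16n^4+1\}.$$

By Lemma 5, its output satisfies
$$\omega\,\tilde c(S)\le\rho_0(\mathrm{OPT}+n\omega)\le(\rho_0+3/4)\,\mathrm{OPT}<4n^2b.$$
So $S$ contains no node whose cost was truncated, and $c(S)\le\omega\,\tilde c(S)$. We have proved the following.

**Theorem 2.** *For arbitrary nonnegative costs, (Node-Upgrade, Bottleneck, Spanning Tree) has a deterministic algorithm with ratio $5+\ln\Delta+\ln(3+\ln\Delta)$ and running time $O(m\,\alpha(m,n))$.* □

### 7.4. The Case of Unit Costs

For unit costs we can remove both the term $\ln(3+\ln\Delta)$ and the factor $\alpha(m,n)$. To remove the latter, we pretend that all sufficiently heavy classes are connected to each other, and pay for this at the end. We make three changes to the algorithm.

First, only the pairs with $\lambda<2$ are processed. No 2-critical edge is then ever appended. A purchase of $a=|W_v|$ edges at price $\lambda$ upgrades one node and satisfies $1\le\lambda a$.

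Second, such a purchase creates a *token* of weight $\lfloor\Delta/a\rfloor\ge\Delta/(2a)$, which belongs to the merged class. A class is *heavy* if its tokens weigh at least $200\Delta$ in total. The first heavy class becomes the *hub*, and any class formed by a merger with the hub is again the hub. If a purchase produces another heavy class, we merge it into the hub at once without upgrading anything. We call this a *virtual merger*.

Third, at the end we compute the true components of the edges of delay at most $D$. We join them by a spanning tree and upgrade both endpoints of each of its edges.

**Theorem 3.** *For unit costs, (Node-Upgrade, Bottleneck, Spanning Tree) has a deterministic algorithm with ratio $4+\ln\Delta$ and running time $O(n+m)$.*

**Proof:** Virtual mergers do not affect Lemma 6 or the first assertion of Lemma 3. For $0<\lambda<2$, let $q(\lambda)+1$ be the number of classes after all pairs of price at most $\lambda$ have been processed. Let $q_0+1$ be the final number of classes, and let $Z$ be the number of virtual mergers.

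Choose within $T^*$ a spanning tree on the classes at price $\lambda$. By Lemma 1, at most OPT of its edges are 2-critical. By Lemma 3, at most $b_v(\lambda)$ of its 1-critical edges are assigned to $v$. Hence

$$q(\lambda)\le\mathrm{OPT}+\sum_{v\in S^*}b_v(\lambda).\tag{5}$$

There are at most $q_0+Z+1$ true components before the last step. Using (5) and Lemma 4, we get

$$|S|\le\sum_{\text{purchases}}\lambda a+2q_0+2Z\le\int_0^2q(\lambda)\,d\lambda+2Z\le(\ln\Delta+3.83)\,\mathrm{OPT}+2Z .$$

Since $b_v(\lambda)\le2/\lambda$, inequality (5) also gives $q(\lambda)\le4\,\mathrm{OPT}/\lambda$. Therefore

$$\sum_{\text{purchases}}\frac1a\le\sum_{\text{purchases}}\lambda^2a\le\int_0^22\lambda\,q(\lambda)\,d\lambda\le16\,\mathrm{OPT}.$$

The tokens thus weigh at most $16\Delta\cdot\mathrm{OPT}$ in total. Each virtual merger moves weight at least $200\Delta$ into the hub. So $Z\le0.08\,\mathrm{OPT}$, and the ratio follows.

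To represent the classes, let each node point to its initial class. When an initial class first takes part in a purchase, it receives a permanent pointer to the token of that purchase. Each token stores the name of its current class, and each class stores its tokens and their total weight. The class of a node is then found in constant time.

A purchase starts with a class holding only the new token, and unites it in turn with the at most $a+1$ participating classes that already hold tokens. If a union or a virtual merger involves the hub, we rename the tokens of the other class. Otherwise we rename the tokens of the lighter class. That class is not heavy, because outside the hub only the class under construction can be heavy.

Thus a token is renamed at most once on entering the hub. At every other renaming, the weight of its class is below $200\Delta$ and at least doubles. A token created with $a$ edges is therefore renamed at most $2+\log_2(400a)=O(a)$ times. The numbers $a$ sum to at most $n-1$, so all mergers take time $O(n)$. Sorting, scanning and the last step take time $O(n+m)$. □

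## 8. Upgrading under a Bound on the Total Delay

In this section we put $\rho=2+\ln(\Delta-1)$. We begin by letting every tree edge pay separately for the upgrades it uses. This overpays by a factor of at most $\Delta$. We then buy nodes outright in order to reduce the overpayment.

### 8.1. Modes and Prices

Let $U\subseteq V$ be the set of nodes that may be upgraded, and assume that some $S^*\subseteq U$ is feasible. A *mode* is a pair $(e,A)$ with $A\subseteq e\cap U$ whose *length* $\ell(e,A)=d_{|A|}(e)$ is at most $D$. We treat the modes of $e$ as parallel edges. A *tree* is a spanning tree of the resulting multigraph.

If $A\ne\emptyset$, the *owner* of $(e,A)$ is the most expensive node of $A$, with ties broken by a fixed order. For $X\subseteq U$, the *price* of the mode is

$$p_X(e,A)=\begin{cases}c(A)-c(v)&\text{if the mode has an owner }v\text{ and }v\in X,\\ c(A)&\text{otherwise.}\end{cases}$$

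The cheaper node of $A$ is charged even if it lies in $X$. This is what makes the functions below supermodular.

Given $X$ and a tree $T$, let $S(X,T)$ be the union of $X$ and the sets $A$ of the modes in $T$. It costs at most $c(X)+p_X(T)$, and it is feasible if $\ell(T)\le L$. For $\mu\ge0$, define

$$g_\mu(X)=\min_T\ \bigl(p_X(T)+\mu\,\ell(T)\bigr).$$

**Lemma 7.**

*(i) Each $g_\mu$ is nonincreasing and supermodular, and $g_\mu(X)-g_\mu(X+v)\le\Delta\,c(v)$.*

*(ii) Some tree $T^*$ satisfies $\ell(T^*)\le L$, $\ p_\emptyset(T^*)\le\Delta\,c(S^*)$ and $p_{S^*}(T^*)\le c(S^*)$.*

**Proof:** (i) Adding $v$ to $X$ lowers the price of each mode owned by $v$ by $c(v)$ and changes no other price. A tree contains at most $\Delta$ such modes. This proves monotonicity and the bound.

For $t\ge0$, the modes of weight $p_X+\mu\ell$ at most $t$ form a set $M_0(t)\cup\bigcup_{v\in X}M_v(t)$, where $M_0(t)$ and $M_v(t)$ do not depend on $X$. The rank $r_t(X)$ of this set in the graphic matroid is submodular in $X$. By Kruskal's algorithm, $g_\mu(X)=\int_0^\infty(n-1-r_t(X))\,dt$, which is supermodular.

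(ii) Take a spanning tree that shows the feasibility of $S^*$, and give each of its edges $e$ the mode $(e,e\cap S^*)$. Every node of $S^*$ occurs in at most $\Delta$ of these modes, which bounds $p_\emptyset(T^*)$. Under $p_{S^*}$, only the edges with both ends in $S^*$ are charged, each with the cost of its cheaper end. Now apply Lemma 1. □

Let $B>0$ with $B\ge c(S^*)$, let $0<\eta\le1$, and put $\beta=(1+\eta)B$. Both algorithms below are analyzed with the function

$$\psi(h)=\begin{cases}h&\text{if }h\le\beta,\\ \beta\,(1+\ln(h/\beta))&\text{if }h\ge\beta.\end{cases}$$

It is increasing and concave, with derivative $\beta/\max\{\beta,h\}$. Since $B\le\beta$,

$$B+\psi\bigl((\Delta-1)B\bigr)\le B+\beta\bigl(1+\ln(\Delta-1)\bigr)\le(1+\eta)\rho B.\tag{6}$$

### 8.2. The Case of No Bound on the Total Delay

**Theorem 4.** *For arbitrary nonnegative costs and $0<\varepsilon\le1$, (Node-Upgrade, Bottleneck, Spanning Tree) has a deterministic algorithm with ratio $2+\ln(\Delta-1)+\varepsilon$ and running time $O(\varepsilon^{-1}m\log n\log^2\Delta)$.*

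**Proof:** Take $U=V$ and a rational $\eta\in[\varepsilon/(2\rho),\varepsilon/\rho]$. The *gain* of $v$ is $g_0(X)-g_0(X+v)$. Put $\theta_0=\Delta$ and $\theta_i=\max\{1,\theta_{i-1}/(1+\eta)\}$.

Start with $X=\emptyset$. In round $i\ge1$, visit all nodes $v\notin X$, and add $v$ to $X$ if its gain is at least $\theta_ic(v)$. Stop after the first round with $\theta_i=1$, and return $S(X,T)$ for a tree $T$ of minimum price.

For the analysis, let $S^*$ be optimal, $B=\mathrm{OPT}$ and $h=g_0(X)-B$. By Lemma 7(i), every node $v$ has gain at most $\theta_{i-1}c(v)$ throughout round $i$. By (1) and Lemma 7(ii), it follows that $h\le\theta_{i-1}B\le\theta_i\beta$. So $\psi'(h)\ge1/\theta_i$, and by concavity the addition of $v$ lowers $\psi(h)$ by at least $c(v)$. Hence $c(X)+\psi(h)$ never increases.

Initially $h\le(\Delta-1)B$. After the last round, every node $v$ has gain at most $c(v)$, so $h\le B$ and $\psi(h)=h$. Now (6) gives $c(X)+g_0(X)\le(1+\eta)\rho B\le(\rho+\varepsilon)\,\mathrm{OPT}$.

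There are $O(\varepsilon^{-1}\log^2\Delta)$ rounds. We keep a tree of minimum price in a dynamic tree structure [15]. Testing $v$ lowers $O(\deg v)$ prices. Each of these changes needs at most one path maximum query and one exchange, and can be made or undone in time $O(\log n)$. □

### 8.3. Extension to a Finite Bound

Let $L$ be finite. In this subsection we assume that we are given numbers $B>0$ and $\gamma$ such that

$$c(S^*)\le B\qquad\text{and}\qquad c(v)\le\min\{\gamma,B\}\ \text{ for all }v\in U.\tag{7}$$

By Lemma 7, the functions $g_\mu-\mu L$ form a Lagrangian family. Its envelope

$$\Phi(y)=\max_{\mu\ge0}\ \bigl(g_\mu(y)-\mu L\bigr)$$

is nonincreasing in $y$, and it satisfies $\Phi(\emptyset)\le\Delta B$ and $\Phi(S^*)\le B$.

If $y$ has at most two fractional coordinates, then $g_\mu(y)$ is a convex combination of at most four values $g_\mu(X)$. Its breakpoints in $\mu$ are among the $O(m^2)$ values at which two modes of different lengths have equal weight for one of these sets $X$. The maximum is attained at $0$ or at a breakpoint. Hence $\Phi(y)$ and a maximizing $\mu$ can be computed exactly in polynomial time.

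The next lemma uses the argument of Ravi and Goemans [14] to turn $\Phi$ into a tree.

**Lemma 8.** *Given $X\subseteq U$, one can find in polynomial time a tree $T$ with $\ell(T)\le L$ and $p_X(T)\le\Phi(X)+2\gamma$.*

**Proof:** Let $\mu^*$ maximize $g_\mu(X)-\mu L$. Every tree $T$ of minimum weight under $p_X+\mu^*\ell$ satisfies

$$p_X(T)=\Phi(X)-\mu^*\bigl(\ell(T)-L\bigr).\tag{8}$$

Among these trees, let $T^-$ have minimum length and $T^+$ maximum length. Both are found by breaking ties in Kruskal's algorithm. The right derivative at $\mu^*$ is $\ell(T^-)-L$, so $\ell(T^-)\le L$. If $\mu^*=0$, return $T^-$.

Otherwise the left derivative shows that $\ell(T^+)\ge L$. The trees of minimum weight are the bases of a matroid, so we can pass from $T^+$ to $T^-$ through such trees by single exchanges. Return the first tree $T$ with $\ell(T)\le L$. If $T=T^+$, then $\ell(T)=L$ and (8) applies. If not, the predecessor of $T$ has price at most $\Phi(X)$ by (8), and one exchange adds at most $2\gamma$. □

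It remains to make $c(X)+\Phi(X)$ small. Adding a single node need not lower $\Phi$, because different multipliers may call for different nodes. We therefore move two nodes at a time by small amounts, and use Theorem 1 to keep fractional coordinates from accumulating. Put

$$h(y)=\Phi(y)-B,\qquad N=\lceil8n^2\Delta/\eta^2\rceil,\qquad\sigma=\frac{\eta^2B}{2n^2\Delta}.$$

A point of $[0,1]^U$ is *admissible* if its coordinates are multiples of $1/N$ and at most two of them are fractional.

> **Algorithm Envelope-Descent**
>
> 1. $y\leftarrow0$.
> 2. **while** $h(y)>\beta$:
>    - (a) $\kappa\leftarrow\beta/h(y)$.
>    - (b) Among the admissible points $y'$ that differ from $y$ in at most four coordinates, choose one that minimizes $c\cdot y'+\kappa\,\Phi(y')$. Set $y\leftarrow y'$.
> 3. $X\leftarrow\{v:y_v>0\}$. Compute $T$ by Lemma 8.
> 4. **return** $S(X,T)$.

*Figure 2.* The algorithm for the total delay problem.

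Step 2(b) examines $O(n^4N^2)$ points.

**Lemma 9.** *In each iteration, $c\cdot y'+\kappa\Phi(y')\le c\cdot y+\kappa\Phi(y)-\sigma$.*

**Proof:** The functions $f_\mu(z)=c\cdot z+\kappa\,(g_\mu(z)-\mu L)$ form a Lagrangian family with envelope $f(z)=c\cdot z+\kappa\Phi(z)$. Note that $\kappa<1$. Also $r=|S^*|\ge1$, since otherwise $\Phi(y)\le\Phi(S^*)\le B$.

Put $\delta=\eta/(n\Delta)$. For $v\in S^*$, obtain $y^v$ from $y$ by raising $y_v$ by $\delta(1-y_v)$. Taking expectations in (1) gives, for every $\mu$,

$$\sum_{v\in S^*}\bigl(g_\mu(y)-g_\mu(y^v)\bigr)\ge\delta\,\bigl(g_\mu(y)-g_\mu(S^*)\bigr).$$

We have $g_\mu(y)-\mu L\le\Phi(y)$ and $g_\mu(S^*)-\mu L\le B$. Hence, for every $\mu$,

$$\begin{aligned}\frac1r\sum_{v\in S^*}f_\mu(y^v)&\le c\cdot y+\frac{\delta B}r+\kappa\Bigl(\Bigl(1-\frac\delta r\Bigr)\Phi(y)+\frac\delta rB\Bigr)\\&=f(y)+\frac\delta r\,(B-\beta)\ \le\ f(y)-2\sigma .\end{aligned}\tag{9}$$

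We now reduce this average to two terms. Let $\mu^*$ maximize the left side of (9), and let $s_v$ be the slopes that Lemma 2 gives for the functions $\mu\mapsto f_\mu(y^v)$. Consider the linear program

$$\min\ \sum_{v\in S^*}\xi_vf_{\mu^*}(y^v)\qquad\text{subject to}\qquad\sum_v\xi_v=1,\quad\sum_v\xi_vs_v=0,\quad\xi\ge0 .$$

The uniform vector is feasible and has value at most $f(y)-2\sigma$. A basic optimal solution has at most two nonzero entries, and its slopes cancel. So there are $u,v\in S^*$ and $\xi\in[0,1]$ with

$$\xi f_\mu(y^u)+(1-\xi)f_\mu(y^v)\le f(y)-2\sigma\qquad\text{for all }\mu\ge0.\tag{10}$$

Let $z=\xi y^u+(1-\xi)y^v$. If $u=v$, then $f_\mu(z)$ equals the left side of (10). Otherwise, by multilinearity, it exceeds the left side by at most $\xi(1-\xi)\,\delta^2\kappa\,\partial_u\partial_vg_\mu(y)$. The mixed derivative is an expected difference of two marginal decreases caused by $v$. By Lemma 7(i), it is at most $\Delta c(v)\le\Delta B$. The excess is thus at most $\delta^2\Delta B/4=\sigma/2$, and $f(z)\le f(y)-3\sigma/2$.

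Consider the face of the cube on which $u$, $v$ and the fractional coordinates of $y$ are free, and all other coordinates agree with $y$. It has dimension at most four and contains $z$. By Theorem 1, it contains a point $z'$ with at most two fractional coordinates and $f(z')\le f(z)$. Round these coordinates up to multiples of $1/N$. This does not increase $\Phi$, and it increases the cost term by at most $2B/N\le\sigma/2$. The resulting point is a candidate in Step 2(b) and has value at most $f(y)-\sigma$. □

**Lemma 10.** *Under (7), Algorithm Envelope-Descent stops after at most $1+4n^2\Delta^2/\eta^2$ iterations. It returns a feasible set of cost at most $(1+\eta)\rho B+4\gamma$.*

**Proof:** Let $\Gamma(y)=c\cdot y+\psi(h(y))$. In each iteration, $\psi'(h(y))=\kappa$. Concavity and Lemma 9 give

$$\Gamma(y')-\Gamma(y)\le c\cdot(y'-y)+\kappa\bigl(\Phi(y')-\Phi(y)\bigr)\le-\sigma .$$

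Initially $\Gamma\le\psi((\Delta-1)B)\le\Delta B$, and $\Gamma>0$ as long as the loop continues. This bounds the number of iterations.

At the end, $\psi(h(y))=h(y)$. So (6) gives $c\cdot y+\Phi(y)=B+\Gamma(y)\le(1+\eta)\rho B$. Since $y$ is admissible, $c(X)\le c\cdot y+2\gamma$. Also $\Phi(X)\le\Phi(y)$. Lemma 8 completes the proof. □

### 8.4. Completing the Algorithm

**Theorem 5.** *For arbitrary nonnegative costs and delays and every fixed $0<\varepsilon\le1$, (Node-Upgrade, Bottleneck, Total Weight, Spanning Tree) has a deterministic polynomial time algorithm with ratio $2+\ln(\Delta-1)+\varepsilon$. Neither delay bound is violated.*

**Proof:** By Theorem 4, we may assume that $L$ is finite. Let $k=\lceil8/\varepsilon\rceil$ and $\eta=\varepsilon/(6\Delta)$. First test all sets of at most $k$ nodes.

Next, try every $k$-element set $K$ with $c(K)>0$, and every $B=j\eta\,c(K)$ with $1\le j\le\lceil n/\eta\rceil$. In each trial, put
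$$\gamma=\min_{v\in K}c(v),\qquad U=K\cup\{v:c(v)\le\min\{\gamma,B\}\},$$
and then reset the costs in $K$ to zero. If $U$ is feasible, run Algorithm Envelope-Descent, and abandon the run if it exceeds the iteration bound of Lemma 10. Return the feasible set of least original cost that was found. The total time is polynomial for fixed $\varepsilon$.

Let $S^*$ be optimal. If $|S^*|\le k$, the first test finds it. Otherwise, some trial takes for $K$ the $k$ most expensive nodes of $S^*$ and has
$$c(S^*\setminus K)\le B\le c(S^*\setminus K)+\eta\,c(K).$$
In this trial, (7) holds for the modified costs, and $\gamma\le\mathrm{OPT}/k$. By Lemma 10, the original cost of the output is at most

$$c(K)+(1+\eta)\rho B+4\gamma\le\Bigl((1+\eta)^2\rho+\frac4k\Bigr)\mathrm{OPT}\le(\rho+\varepsilon)\,\mathrm{OPT}.$$

The last step uses $(1+\eta)^2\le1+3\eta$ and $\rho\le\Delta$. □

## 9. Hardness in Terms of the Maximum Degree

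Logarithmic hardness in terms of $n$ was shown in [10]. The version in terms of $\Delta$ follows by a routine reduction from a theorem of Trevisan [17]. It states that there is a constant $C_0$ such that, for every sufficiently large fixed $s$, unweighted set cover with sets of size at most $s$ cannot be approximated in polynomial time within $\ln s-C_0\ln\ln s$, unless $\mathsf P=\mathsf{NP}$.

**Theorem 6.** *There is a constant $C_1$ such that, unless $\mathsf P=\mathsf{NP}$, for every sufficiently large $\Delta$ the problem (Node-Upgrade, Bottleneck, Spanning Tree) with unit costs and maximum degree at most $\Delta$ has no polynomial time algorithm with ratio $\ln\Delta-C_1\ln\ln\Delta$.*

**Proof:** Take a set cover instance with sets of size at most $\Delta-2$. Create one node for each set, and join these nodes by a path of uncritical edges. For each element, create a separate path of uncritical edges with one node for each set that contains the element. Join that node to the node of the set by a 1-critical edge. The maximum degree is at most $\Delta$.

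An upgrading set is feasible exactly when, for every element, it contains an endpoint of some 1-critical edge leaving the path of that element. Thus every cover is feasible. Conversely, replacing each upgraded node on an element path by the adjacent set node turns a feasible set into a cover that is no larger. The reduction therefore preserves approximation ratios, and Trevisan's theorem applies with $s=\Delta-2$. □
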